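\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE \bf How many input channels explain partially available second-order statistics? The exact worst case and a construction that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
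Zare, Chen, Jovanovi\'c, and Georgiou proposed to explain a partially known state covariance of a stable linear system by colored noise that enters through as few channels as possible. We determine how few channels can be guaranteed. For every complex Hurwitz matrix of size $n$ and every $q$, we find the exact number of channels needed in the worst case over $q$ real linear statistics that have a positive definite completion. This number depends only on $n$, $q$, and the geometric multiplicities of the eigenvalues. For distinct eigenvalues it is the largest $m\le n$ with $m(m-1)\le q$. The upper bound is constructive and uses one first-order filter per channel. It rests on a sharp form of the Barvinok--Pataki rank bound that preserves controllability. When the statistics are correlations between linearly independent outputs, the treewidth of their pattern plus the largest geometric multiplicity also suffices, and this bound is attained. Consequently, the nuclear norm program with a logarithmic barrier can return $n$ channels, for every regularization weight, when one is enough. For the mass-spring-damper example in which that program used fifty channels, two real forces reproduce the available statistics exactly, for any number of masses.
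\end{abstract}

\section{Introduction}

Linear models with stochastic excitation are widely used in place of complex dynamics when the purpose is control design. Often the dynamic matrix is known from first principles, the excitation is not, and some second-order statistics of the state have been measured. One then looks for a simple excitation that reproduces the measurements.

Turbulent flows are the leading example. White forcing of the linearized Navier--Stokes equations cannot match the observed velocity correlations, while colored forcing can~\cite{colour,review}. However, colored forcing that acts on all states can produce any covariance. For this reason, Zare, Chen, Jovanovi\'c, and Georgiou~\cite{zare}, following~\cite{chen}, asked for the least number $m^\star$ of input channels that is consistent with the data. They expressed the channel count through the signature of a matrix and gave an algorithm for a nuclear norm relaxation. Other convex penalties were considered in~\cite{grussler}. The value of $m^\star$ itself has received less attention. For a system with $n$ states and partial data, the only general bounds that we know of are $\mu(A)\le m^\star\le n$, where $\mu(A)$ is the largest geometric multiplicity of an eigenvalue of the dynamic matrix $A$~\cite{silva,zare}.

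In this paper we find the largest value that $m^\star$ can take, in the complex setting of~\cite{zare}. Let $\mu_1,\ldots,\mu_l$ be the geometric multiplicities of the distinct eigenvalues of the Hurwitz matrix $A$, and let
\begin{equation}
\label{eq.s}
s(m) \;:=\; \max\Big\{ \sum_{j=1}^l m_j^2 ~\Big|~ m_j\in\{0,1,\ldots,\mu_j\},~~ \sum_{j=1}^l m_j\le m \Big\}.
\end{equation}
We prove that any $q$ real linear statistics of a positive definite covariance can be explained with
\begin{equation}
\label{eq.main}
\bar m_A(q) \;:=\; \max\,\{\, m\le n ~|~ m^2-s(m)\le q \,\}
\end{equation}
channels and that, for every $A$ and $q$, some statistics need this many. No method can therefore offer a better guarantee in terms of $A$ and $q$. For $q=0$ the formula gives $\mu(A)$, and for $q\le n^2$ it lies between $\lfloor\sqrt q\rfloor$ and $\lfloor\sqrt q\rfloor+\mu(A)$. Our modeling filter has one state per channel, whereas the filter in~\cite{zare} has $n$ states.

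The closest earlier result is the theorem of Barvinok~\cite{barvinok} and Pataki~\cite{pataki}. In its Hermitian form~\cite{huang}, it states that $q$ linear equations with a positive semidefinite solution have one of rank at most $\sqrt q$; see~\cite{im} for a refinement by singularity degree. This theorem does not settle our question. The state covariance has to remain positive definite, and so the few channels have to control the whole system. In fact, \eqref{eq.main} shows that the natural guess $\max\{\mu(A),\sqrt q\}$ is false, although we prove that it holds for almost all data. We keep the idea of moving to the boundary of a face of the semidefinite cone and add two ingredients. The first is a change of variables that turns positive definiteness of the covariance into controllability. The second is a rank reduction step that preserves controllability whenever the number of equations allows it.

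Far fewer channels may suffice when the available correlations have a simple pattern. For linearly independent outputs, we prove the sharp bound $m^\star\le\mu(A)+\kappa$, where $\kappa$ is the treewidth of the pattern. This is a dynamical counterpart of the bound $\kappa+1$ on the rank of positive semidefinite completions~\cite{grone,laurent}. It gives examples in which the convex program of~\cite{zare} misses the optimum by the largest possible factor.

Section~\ref{sec.models} states the problem and describes the change of variables. Section~\ref{sec.worst} proves that~\eqref{eq.main} is the worst-case number of channels and bounds the order of modeling filters. Section~\ref{sec.patterns} treats structured and generic statistics. Two examples are given in Section~\ref{sec.examples}, and Section~\ref{sec.remarks} discusses limitations. Longer proofs are collected in the appendix.

\section{Linear stochastic models and first-order filters}
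\label{sec.models}

We first recall how input channels are counted. We then show that every positive definite covariance is produced by independent copies of one scalar process.

\subsection{Input channels and available statistics}

Consider the system
\begin{equation}
\label{eq.sys}
\dot x \;=\; A\,x \,+\, B\,u
\end{equation}
where $A\in\bbC^{n\times n}$ is Hurwitz and given, while $B\in\bbC^{n\times m}$ and the zero-mean stationary input $u$ are to be chosen. Let $\bbH^n$ be the real vector space of Hermitian $n\times n$ matrices, and for $X\in\bbH^n$ let
\[
Z(X) \;:=\; -(AX+XA^*).
\]
A matrix $X\succ0$ is the steady-state covariance of~\eqref{eq.sys} for some $u$ if and only if $Z(X)=BH^*+HB^*$ for some $H$~\cite{georgiou}, \cite[Section~II]{zare}. By~\cite[Proposition~2]{zare}, the least number of columns of such a $B$ is
\[
m(X) \;:=\; \max\,\{\pi(Z(X)),\,\nu(Z(X))\}
\]
where $\pi$ and $\nu$ count positive and negative eigenvalues.

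By \emph{$q$ statistics} we mean a real-linear map $\cM:\bbH^n\to\bbR^q$ together with data $g\in\bbR^q$. They are \emph{admissible} if $\cM(X_0)=g$ for some $X_0\succ0$. The quantity of interest is
\[
m^\star \;:=\; \min\,\{\, m(X) ~|~ X\succ0,~~\cM(X)=g \,\}.
\]
The statistics in~\cite{zare} are selected entries of an output covariance,
\begin{equation}
\label{eq.entries}
(CXC^*)\circ E \;=\; G
\end{equation}
where $E$ is a symmetric $0/1$ matrix and $\circ$ is the entrywise product. A diagonal entry counts as one real statistic, and a conjugate pair of off-diagonal entries counts as two.

Let $\lambda_1,\ldots,\lambda_l$ be the distinct eigenvalues of $A$, and let
\[
\cE_j \,:=\, \{\,v\in\bbC^n~|~v^*A=\lambda_jv^*\,\},\qquad \mu_j \,=\, \dim\cE_j,\qquad \mu(A) \,=\, \max_j\,\mu_j .
\]
We call a Hermitian matrix $\Theta$ \emph{positive} on a subspace $\cU$ if $v^*\Theta v>0$ for all nonzero $v\in\cU$. We call it \emph{null} on $\cU$ if $v^*\Theta v=0$ for all $v\in\cU$. By the Popov--Belevitch--Hautus test, $(A,V)$ is controllable if and only if $V^*$ is injective on every $\cE_j$, that is, if and only if $VV^*$ is positive on every $\cE_j$. Since
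\begin{equation}
\label{eq.modal}
v^*Z(X)\,v' \;=\; -(\lambda_i+\bar\lambda_j)\,v^*X\,v' \qquad\text{for } v\in\cE_i,~ v'\in\cE_j,
\end{equation}
the matrix $Z(X)$ is positive on every $\cE_j$ when $X\succ0$. This gives the known bound $m^\star\ge\mu(A)$.

\subsection{A first-order filter}

For $\tau>0$ and white noise $w$ with identity covariance, consider the high-pass filter
\begin{equation}
\label{eq.filter}
\dot\xi \;=\; -\frac1\tau\,\xi+\sqrt{\frac2\tau}\;w,\qquad
u \;=\; -\frac1\tau\,\xi+\sqrt{\frac2\tau}\;w .
\end{equation}
It has one state per channel, and the channels are decoupled. Its effect on~\eqref{eq.sys} is described by the linear map
\[
\Phi_\tau(W) \;:=\; W+2\tau\,\cG(W),\qquad
\cG(W) \;:=\; \int_0^\infty \mathrm e^{At}AWA^*\mathrm e^{A^*t}\,\mathrm dt .
\]

\begin{lemma}
\label{lem.filter}
Let $\tau>0$ and $V\in\bbC^{n\times m}$.
\begin{itemize}
\item[(i)] With $B=(I-\tau A)V$ and the input~\eqref{eq.filter}, the steady-state covariance of~\eqref{eq.sys} is $X=\Phi_\tau(VV^*)$, and $Z(X)=BH^*+HB^*$ with $H=-AV$.
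\item[(ii)] If $(A,V)$ is controllable, then $\Phi_\tau(VV^*)\succ0$.
\item[(iii)] If $X_0\succ0$ and $2\tau\,\cG(X_0)\prec X_0$, then $X_0=\Phi_\tau(W_0)$ for some $W_0\succ0$.
\end{itemize}
\end{lemma}

The proof is in the appendix. For any $X_0\succ0$, the condition in (iii) holds for all small $\tau$. We may thus replace the unknown $X$ by $W=VV^*$, whose rank bounds the number of channels. Because $\Phi_0$ is the identity, a nondegenerate low-rank completion can also be used directly.

\begin{lemma}
\label{lem.ift}
Let $V\in\bbC^{n\times m}$ satisfy $\cM(VV^*)=g$, with $(A,V)$ controllable. If the derivative of $V\mapsto\cM(VV^*)$ at this point is onto the range of $\cM$, then $m^\star\le m$.
\end{lemma}

\begin{IEEEproof}
The map $(\tau,V)\mapsto\cM(\Phi_\tau(VV^*))$ is smooth and takes values in the range of $\cM$. The implicit function theorem gives $V_\tau$ with $\cM(\Phi_\tau(V_\tau V_\tau^*))=g$ and $V_\tau\to V$ as $\tau\to0$. For small $\tau>0$ the pair $(A,V_\tau)$ is controllable, and Lemma~\ref{lem.filter} applies.
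\end{IEEEproof}

\section{Model complexity in the worst case}
\label{sec.worst}

We begin with statistics that force many channels. We then show that no statistics force more.

\subsection{A lower bound}

By~\eqref{eq.modal}, $Z(X)$ is positive on each eigenspace whatever the data are. To make it positive on a sum of eigenspaces, it is enough to observe that different modes are uncorrelated. Rank bounds that come from orthogonality between spectral classes also appear in recent work on actuator design~\cite{trelat}.

\begin{prop}
\label{prop.lower}
Let $m_j\in\{0,\ldots,\mu_j\}$ and $k:=\sum_jm_j$, and let $1\le k\le m\le n$. There are $m^2-\sum_jm_j^2$ admissible statistics for which $m^\star\ge m$. If $k=m$, they state that the off-diagonal blocks of $CXC^*$ vanish, where $C$ has full row rank and the diagonal blocks have sizes $m_1,\ldots,m_l$.
\end{prop}

\begin{IEEEproof}
Choose $m_j$ independent vectors in each $\cE_j$. Together they are independent, and we extend them to the columns of a matrix $U\in\bbC^{n\times m}$ of rank $m$. The subspace
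\[
\cD \;:=\; \Big\{\diag\Big(D_1,\ldots,D_l,\,\Big(\sum_j\trace D_j\Big)I_{m-k}\Big) ~\Big|~ D_j\in\bbH^{m_j}\Big\}
\]
of $\bbH^m$ has dimension $\sum_jm_j^2$. Hence the condition $U^*Z(X)U\in\cD$ consists of $m^2-\sum_jm_j^2$ real linear equations in $X$. We take these as the statistics.

Since $U$ has full column rank, there is $Z_0\succ0$ with $U^*Z_0U=\diag(I_k,kI_{m-k})\in\cD$. The solution of the Lyapunov equation $Z(X_0)=Z_0$ is positive definite, so the statistics are admissible. If $X\succ0$ satisfies them, then the blocks $D_j$ of $U^*Z(X)U$ are positive definite by~\eqref{eq.modal}. Thus $U^*Z(X)U\succ0$ and $\pi(Z(X))\ge m$. The last claim follows from~\eqref{eq.modal} with $C=U^*$, because $\lambda_i+\bar\lambda_j\ne0$.
\end{IEEEproof}

\subsection{Rank reduction that preserves controllability}

Let $W=VV^*$, with $V$ of full column rank. The reduction step of~\cite{barvinok,pataki} replaces $W$ by $V\Theta V^*$, where $\Theta$ is singular and positive semidefinite. Controllability is lost if the kernel of $\Theta$ meets one of the subspaces $V^*\cE_j$. The next lemma, proved in the appendix, says how much freedom is needed to avoid all of them.

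\begin{lemma}
\label{lem.key}
Let $\cU_1,\ldots,\cU_l$ be subspaces of $\bbC^m$, not necessarily independent, with $\dim\cU_j\le\mu_j$. Let $\cS$ be a real subspace of $\bbH^m$ with $\dim\cS>s(m)$. Then $I+\cS$ contains a singular positive semidefinite matrix that is positive on every $\cU_j$.
\end{lemma}

\begin{prop}
\label{prop.rank}
Let $\cL:\bbH^n\to\bbR^q$ be linear, and let $W_0\succeq0$ be positive on every $\cE_j$. There is $W\succeq0$, positive on every $\cE_j$, such that $\cL(W)=\cL(W_0)$ and the rank $m$ of $W$ satisfies $m^2-s(m)\le q$.
\end{prop}

\begin{IEEEproof}
Start with $W=W_0$ and write $W=VV^*$, with $V\in\bbC^{n\times m}$ of rank $m$. Suppose that $m^2-s(m)>q$. Then
\[
\cS \;:=\; \{\Delta\in\bbH^m~|~\cL(V\Delta V^*)=0\}
\]
has dimension at least $m^2-q>s(m)$. Let $\Theta$ be given by Lemma~\ref{lem.key} with $\cU_j=V^*\cE_j$. The matrix $V\Theta V^*$ is positive semidefinite, has rank less than $m$, and has the same image under $\cL$ as $W$. It is positive on $\cE_j$ because $V^*$ is injective there. Replace $W$ by this matrix and repeat.
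\end{IEEEproof}

The proof does not use that the $\cE_j$ are eigenspaces, so the proposition holds for arbitrary subspaces of dimensions $\mu_j$. With no subspaces, $s(m)=0$ and we recover the Barvinok--Pataki bound.

\subsection{The exact number of channels}

The two propositions meet, which gives our main result.

\begin{theorem}
\label{thm.main}
Let $A\in\bbC^{n\times n}$ be Hurwitz, let $q\ge0$, and let $\bar m_A(q)$ be given by~\eqref{eq.main}.
\begin{itemize}
\item[(i)] Any $q$ admissible statistics are matched by a positive definite steady-state covariance of~\eqref{eq.sys} with at most $\bar m_A(q)$ channels and an input of the form~\eqref{eq.filter}.
\item[(ii)] There are $q$ admissible statistics with $m^\star=\bar m_A(q)$. If $A$ is diagonalizable, this value is attained by at most $q$ statistics of the form~\eqref{eq.entries}.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i) Let $X_0\succ0$ match the data, and choose $\tau>0$ with $2\tau\,\cG(X_0)\prec X_0$. By Lemma~\ref{lem.filter}(iii), $X_0=\Phi_\tau(W_0)$ with $W_0\succ0$. Apply Proposition~\ref{prop.rank} to $\cL(W):=\cM(\Phi_\tau(W))$. This gives $V\in\bbC^{n\times m}$ with $m\le\bar m_A(q)$ such that $(A,V)$ is controllable and $\cM(\Phi_\tau(VV^*))=g$. Parts (i) and (ii) of Lemma~\ref{lem.filter} finish the argument.

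(ii) Apply Proposition~\ref{prop.lower} with $m=\bar m_A(q)$ and a maximizer of~\eqref{eq.s}. This uses $m^2-s(m)\le q$ statistics, and zero functionals can be added to reach $q$. If $A$ is diagonalizable, then $\sum_j\mu_j=n\ge m$, so every maximizer has $\sum_jm_j=m$.
\end{IEEEproof}

For example,
\[
\bar m_A(q) \;=\;
\begin{cases}
\min\big\{n,\,\big\lfloor\tfrac12+\sqrt{q+\tfrac14}\,\big\rfloor\big\}, & \text{if $A$ has $n$ distinct eigenvalues}\\[.1cm]
\min\big\{n,\,\lfloor\sqrt{q+1}\rfloor\big\}, & \text{if $A$ is a single Jordan block.}
\end{cases}
\]
In general $0\le s(m)\le\mu(A)\,m$, and therefore
\begin{equation}
\label{eq.rough}
\min\{n,\lfloor\sqrt q\rfloor\} \;\le\; \bar m_A(q) \;\le\; \lfloor\sqrt q\rfloor+\mu(A).
\end{equation}

The proof of (i) is an algorithm. It starts from any positive definite completion, such as the one computed in~\cite{zare}, and calls Lemma~\ref{lem.key} fewer than $n$ times. The proof of that lemma is a chain of at most $n$ recursive calls, each of which needs only null space and eigenvalue computations of polynomial size. This count assumes exact arithmetic.

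Two variants follow from the same proofs. First, if the data are matched by some $X\succ0$ with white forcing, then white forcing in $\bar m_A(q)$ channels suffices. To see this, replace $\Phi_\tau$ by the solution map of the Lyapunov equation. Second, suppose that $A$ and $X_0$ are real and that $\mu(A)=1$. Replace each $\cE_j$ by the line through a nonzero real part of one of its vectors, and count symmetric matrices in place of Hermitian ones. Then the reduction stops only when $m(m+1)/2-m\le q$, so there is a real model with $m(m-1)/2\le q$.

\subsection{The order of the modeling filter}

By~\eqref{eq.rough}, the filter in Theorem~\ref{thm.main} has at most $\lfloor\sqrt q\rfloor+\mu(A)$ states. In the worst case this is within $2\mu(A)$ of the least possible order, even if the number of channels is unrestricted.

\begin{prop}
For $q\le n^2$, there are $q$ admissible statistics with the following property. If~\eqref{eq.sys} matches them for some $B$, and $u$ is the output of a stable filter with $d$ states driven by white noise, then $d\ge\lfloor\sqrt q\rfloor-\mu(A)$.
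\end{prop}

\begin{IEEEproof}
Choose $B_0$ with $\mu(A)$ columns such that $(A,B_0)$ is controllable. For small $\epsilon>0$, the solution of $Z(X_0)=B_0B_0^*-\epsilon I$ is positive definite. Let $U$ have $r=\lfloor\sqrt q\rfloor$ orthonormal columns, and take the $r^2$ statistics $U^*Z(X)U=U^*Z(X_0)U$. They imply $\nu(Z(X))\ge r-\mu(A)$.

Now let $u=K\xi+Dw$, where $\xi\in\bbC^d$ is the state of the filter and $w$ is white with identity covariance. The Lyapunov equation of the cascade gives
\[
Z(X) \;=\; BDD^*B^*+S+S^*,\qquad S \,:=\, BK\,\mathbf E(\xi x^*).
\]
The quadratic form of $Z(X)$ is nonnegative on $\ker S$, which has codimension at most $d$. Hence $\nu(Z(X))\le d$.
\end{IEEEproof}

\section{Structured and generic statistics}
\label{sec.patterns}

Theorem~\ref{thm.main} uses only the number of statistics. We now take into account which statistics are available.

\subsection{Patterns of bounded treewidth}

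The \emph{pattern} of~\eqref{eq.entries} is the graph that joins distinct outputs $i$ and $k$ when $E_{ik}=1$. A graph has treewidth at most $\kappa$ if, after adding edges, its vertices can be ordered so that the earlier neighbors of each vertex form a clique of at most $\kappa$ vertices.

\begin{theorem}
\label{thm.tw}
Let $A$ be Hurwitz, let $C$ have full row rank, and let the statistics~\eqref{eq.entries} be admissible with a pattern of treewidth at most $\kappa$. Then
\[
\mu(A) \;\le\; m^\star \;\le\; \mu(A)+\kappa .
\]
For every $A$ with more than $\kappa$ distinct eigenvalues, some such statistics attain the upper bound.
\end{theorem}

The proof is in the appendix. In particular, if only the variances of linearly independent outputs are known, then $m^\star=\mu(A)$ whatever their values are. If $\mu(A)=1$ and the data are one-point correlations among $d$ state components at each point of a spatial grid, then $d$ channels suffice on every grid.

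\subsection{Almost all data}

Let $\rho(\cM)$ be the least $r$ such that every vector $\cM(W)$ with $W\succeq0$ is the image of a positive semidefinite matrix of rank at most $r$. The Barvinok--Pataki bound gives $\rho(\cM)\le\lfloor\sqrt q\rfloor$. When $\cM$ selects the diagonal and some other entries of $X$, $\rho(\cM)$ is the complex version of the Gram dimension of the pattern~\cite{laurent}. Below, measure and topology refer to the range of $\cM$, in which the admissible data form an open set.

\begin{prop}
\label{prop.generic}
\begin{itemize}
\item[(i)] For every Hurwitz $A$ and every $\cM$, almost all admissible data satisfy
\[
m^\star \;\le\; \max\{\mu(A),\rho(\cM)\} \;\le\; \max\{\mu(A),\lfloor\sqrt q\rfloor\}.
\]
\item[(ii)] For every Hurwitz $A$ and $q\le n^2$, there is an $\cM$ with $m^\star\ge\max\{\mu(A),\lfloor\sqrt q\rfloor\}$ on a nonempty open set of admissible data.
\item[(iii)] Let $\cM$ select entries of $X$, including the diagonal. There is a nonempty open set of admissible data on which $m^\star\ge\rho(\cM)$ for all $A$ close enough to $-I$.
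\end{itemize}
\end{prop}

The proof is in the appendix. Thus the excess of~\eqref{eq.main} over $\max\{\mu(A),\lfloor\sqrt q\rfloor\}$ is caused by exceptional data, such as exactly uncorrelated modes.

\section{Examples}
\label{sec.examples}

We compare $m^\star$ with the number of channels returned by the convex program of~\cite{zare},
\begin{equation}
\tag{CC}
\label{eq.cc}
\operatorname*{minimize}_{X\succ0}~~ -\log\det X+\gamma\,\|Z(X)\|_* \qquad \text{subject to~\eqref{eq.entries}.}
\end{equation}

\subsection{A translation-invariant system}

Let $P$ be the cyclic shift on $\bbC^n$, and let $A$ be a circulant Hurwitz matrix with distinct eigenvalues. An example is $A=P-2I$, which describes damped transport on a ring. Let the data be $X_{ii}=1$ for all $i$.

\begin{prop}
For these data $m^\star=1$, but the solution of~\eqref{eq.cc} has $m(X)=n$ for every $\gamma\ge0$. The same holds if the nuclear norm is replaced by any finite convex function that is invariant under unitary similarity.
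\end{prop}

\begin{IEEEproof}
Theorem~\ref{thm.tw} gives $m^\star=1$. The feasible set of~\eqref{eq.cc} is bounded. The objective is strictly convex and tends to infinity as $X$ becomes singular, so there is a unique minimizer $X$. The map $X\mapsto PXP^*$ preserves the constraints and the objective, and hence $X$ commutes with $P$. It follows that $A$ and $X$ are both diagonal in the Fourier basis, with entries $\lambda_k$ and $x_k>0$. The eigenvalues $-2x_k\operatorname{Re}\lambda_k$ of $Z(X)$ are all positive.
\end{IEEEproof}

\subsection{The mass-spring-damper system}

The example in~\cite[Section~V]{zare} has $N$ masses with positions $p$ and velocities $v$, and
\[
A \;=\; \begin{bmatrix}0&I\\-T&-I\end{bmatrix},\qquad
X \;=\; \begin{bmatrix}X_{pp}&X_{pv}\\X_{vp}&X_{vv}\end{bmatrix}
\]
where $T$ is tridiagonal with $T_{ii}=2$ and $T_{i,i\pm1}=-1$. The data are the diagonals of $X_{pp}$, $X_{vv}$, and $X_{pv}$, generated by $N$ independent real forces. Whenever the input enters only the velocity equation, the position block of $Z(X)=BH^*+HB^*$ vanishes, and so $X_{pv}+X_{vp}=0$. For a real model this makes the diagonal of $X_{pv}$ zero. The data thus have the form
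\begin{equation}
\label{eq.msd}
(X_{pp})_{ii}=a_i>0,\qquad (X_{vv})_{ii}=c_i>0,\qquad (X_{pv})_{ii}=0 .
\end{equation}

For $N=50$ and $\gamma=2.2$, the solution of~\eqref{eq.cc} reported in~\cite{zare} uses $50$ channels, and the associated filter has $100$ states. Here $\mu(A)=1$ and the pattern is a matching, so Theorem~\ref{thm.tw} gives $m^\star\le2$. That theorem, however, allows complex inputs that act on positions. The next result, proved in the appendix, shows that neither is needed.

\begin{prop}
\label{prop.msd}
For every $N$, any data of the form~\eqref{eq.msd} are matched exactly by a positive definite steady-state covariance of a real model with two inputs. Both inputs enter only the velocity equation, and each is generated by a first-order filter.
\end{prop}

One of the two forces is slow and sets the variances of the positions. The other is fast and sets the variances of the velocities.

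\section{Concluding remarks}
\label{sec.remarks}

We have determined, for every complex stable system, the number of input channels that $q$ second-order statistics can require, and we have constructed models that meet this number with first-order filters. For variances of linearly independent outputs, the least number of channels equals $\mu(A)$ and does not depend on the measured values. Such data therefore cannot show that more than $\mu(A)$ sources act on a system.

Our models minimize neither the error in the unobserved entries nor the bandwidth of the input, and their covariances may be badly conditioned. The logarithmic barrier in~\eqref{eq.cc} penalizes nearly singular covariances, so the examples do not conflict with the good recovery reported in~\cite{zare}. They show that this recovery is not explained by minimality of the number of channels. We have not determined the exact worst case for real models of general real systems, nor whether one channel suffices for the mass-spring-damper data. Theorem~\ref{thm.tw} also does not cover the channel flow model of~\cite{colour}, whose outputs are linearly dependent, although Theorem~\ref{thm.main} does.

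\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem.filter}}

(i) Let $\eta:=x-V\xi$. Since $u=\dot\xi$, we have $\dot\eta=A\eta+AV(\xi-\tau\dot\xi)$, and so
\[
\begin{bmatrix}\dot\eta\\ \dot\xi\end{bmatrix}
=\begin{bmatrix}A&2AV\\0&-I/\tau\end{bmatrix}
\begin{bmatrix}\eta\\ \xi\end{bmatrix}
+\begin{bmatrix}-\sqrt{2\tau}\,AV\\ \sqrt{2/\tau}\;I\end{bmatrix}w .
\]
Put $W=VV^*$. The matrix $\diag(2\tau\,\cG(W),\,I)$ solves the Lyapunov equation of this system. Indeed, the off-diagonal block of the equation reads $2AV-2AV=0$, the lower block is immediate, and the upper block follows from $A\,\cG(W)+\cG(W)A^*=-AWA^*$. Hence $x=\eta+V\xi$ has covariance $X=\Phi_\tau(W)$, and
\[
Z(X) \;=\; -AW-WA^*+2\tau AWA^* \;=\; BH^*+HB^* .
\]

(ii) The matrix $\cG(VV^*)$ equals $AQA^*$, where $Q\succ0$ is the controllability Gramian of $(A,V)$, and $A$ is invertible.

(iii) The map $\cK:=2\tau\,\cG$ preserves the semidefinite order, and $\cK(X_0)\preceq cX_0$ for some $c\in(0,1)$. Thus $0\preceq\cK^k(X_0)\preceq c^kX_0$, and the series
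\[
W_0 \;:=\; \sum_{k=0}^\infty\cK^{2k}\big(X_0-\cK(X_0)\big)
\]
converges. Its first term is positive definite and the others are positive semidefinite. Finally, $W_0+\cK(W_0)$ telescopes to $X_0$.

\subsection*{Proof of Lemma~\ref{lem.key}}

Call $\Theta\in I+\cS$ a \emph{witness} if it is positive on every $\cU_j$ but is not positive definite. It suffices to find a witness. All points of the segment from $I$ to a witness are positive on every $\cU_j$, and the first one that is not positive definite is singular and positive semidefinite.

We use induction on $\sum_j\dim\cU_j$, with $\cS$ fixed. Define
\[
\cN_j \,:=\, \{\Delta\in\cS~|~\Delta\text{ is null on }\cU_j\},\qquad
\cU_j' \,:=\, \{v\in\cU_j~|~\Delta v=0\text{ for all }\Delta\in\cN_j\}.
\]

\emph{Case 1: $\cU_j'=\cU_j$ for all $j$.} This case includes the base of the induction. Let $\cF_0:=\{0\}$ and
\[
\cF_j \,:=\, \cU_1+\cdots+\cU_j,\qquad
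\cS_j \,:=\, \{\Delta\in\cS~|~\Delta v=0\text{ for all }v\in\cF_j\},
\]
so that $\cS_0=\cS$. Let $\cR_j$ be a complement of $\cU_j\cap\cF_{j-1}$ in $\cU_j$. Its dimension is $m_j:=\dim\cF_j-\dim\cF_{j-1}$. These numbers satisfy $m_j\le\mu_j$ and $\sum_jm_j\le m$.

Suppose that $\Delta\in\cS_{j-1}$ is null on $\cR_j$. Since $\Delta$ is Hermitian and annihilates $\cU_j\cap\cF_{j-1}$, it is null on $\cU_j$. So $\Delta\in\cN_j$, and it annihilates $\cU_j'=\cU_j$. This shows that $\Delta\in\cS_j$. Being null on $\cR_j$ amounts to $m_j^2$ real linear equations, and hence $\dim\cS_j\ge\dim\cS_{j-1}-m_j^2$. Summing over $j$ gives
\[
\dim\cS_l \;\ge\; \dim\cS-\sum_jm_j^2 \;\ge\; \dim\cS-s(m) \;>\; 0 .
\]
Take a nonzero $\Delta\in\cS_l$ and a nonzero eigenvalue $\lambda$ of $\Delta$. The matrix $I-\Delta/\lambda$ is singular and acts as the identity on every $\cU_j$. It is a witness.

\emph{Case 2: $\cU_j'\ne\cU_j$ for some $j$.} Apply the induction hypothesis with $\cU_j'$ in place of $\cU_j$. We obtain a singular $\Theta\succeq0$ in $I+\cS$ that is positive on $\cU_j'$ and on $\cU_i$ for all $i\ne j$. If it is positive on $\cU_j$, we are done.

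Otherwise, because $\Theta\succeq0$, there is a nonzero $v\in\cU_j$ with $\Theta v=0$. This vector is not in $\cU_j'$, so $\Delta v\ne0$ for some $\Delta\in\cN_j$. For small $\epsilon>0$, the matrix $\Theta':=\Theta+\epsilon\Delta$ is still positive on $\cU_i$ for $i\ne j$. On $\cU_j$ its quadratic form equals that of $\Theta$, and so is nonnegative. Moreover,
\[
v^*\Theta'v \,=\, 0,\qquad \Theta'v \,=\, \epsilon\,\Delta v \,\ne\, 0 .
\]
This is impossible for a positive semidefinite matrix, so $\Theta'$ has a negative eigenvalue. For small $\delta>0$, the matrix $(1-\delta)\Theta'+\delta I\in I+\cS$ still has a negative eigenvalue and is positive on all of $\cU_1,\ldots,\cU_l$. It is a witness.

\subsection*{Proof of Theorem~\ref{thm.tw}}

The lower bound follows from~\eqref{eq.modal}. For the upper bound, note that a change of state coordinates acts on $X$ and $Z(X)$ by congruence and preserves $\mu(A)$. We may therefore assume that $C=[\,I~~0\,]$ and regard the pattern as a graph on $\{1,\ldots,n\}$. Let $X_0\succ0$ match the data. Prescribing more entries of $X_0$ cannot decrease $m^\star$. After adding entries and renumbering, we may assume that the diagonal is prescribed and that the earlier neighbors $J_i$ of each vertex $i$ form a clique with $|J_i|\le\kappa$.

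Let $r=\mu(A)+\kappa$, and let $e_1,\ldots,e_n$ be the standard basis. We construct $V\in\bbC^{n\times r}$ by choosing the vectors $v_i=V^*e_i\in\bbC^r$ one at a time in general position, as is done for orthogonal representations of graphs in~\cite{lss}. Write $\cE_j^i:=\cE_j\cap\operatorname{span}\{e_1,\ldots,e_i\}$. At step $i$ we require that
\begin{itemize}
\item[(a)] $v_k^*v_i=(X_0)_{ki}$ for all $k\in J_i\cup\{i\}$;
\item[(b)] $V^*$ be injective on $\cE_j^i$ for all $j$.
\end{itemize}
Both conditions involve only $v_1,\ldots,v_i$.

Because $J_i$ is a clique, the earlier steps ensure that the Gram matrix of $\{v_k\}_{k\in J_i}$ is a principal submatrix of $X_0$. These vectors are thus independent. The solutions of (a) are $v_i=\hat v+z$, where $\hat v$ is a fixed vector in their span, $z$ is orthogonal to their span, and $\|z\|^2$ equals a Schur complement in a principal submatrix of $X_0$. Hence the solutions form a sphere of positive radius in a complex affine space of dimension $r-|J_i|\ge\mu(A)$.

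If $\cE_j^i=\cE_j^{i-1}$, then (b) already holds for this $j$. Otherwise $\cE_j^i$ is spanned by $\cE_j^{i-1}$ and a vector $e_i+y$ with $y\in\operatorname{span}\{e_1,\ldots,e_{i-1}\}$. In that case (b) fails only if
\[
v_i \;\in\; -V^*y+V^*\cE_j^{i-1}.
\]
This is a complex affine space of dimension at most $\mu(A)-1$. Its intersection with the affine space of the sphere is empty or has real codimension at least two there, so it meets the sphere in a set of surface measure zero. Therefore some $v_i$ satisfies (a) and (b).

After $n$ steps, $VV^*$ matches the data and $(A,V)$ is controllable. The derivative of the left-hand sides of (a) with respect to $(v_1,\ldots,v_n)$ is block triangular. Its $i$th diagonal block is
\[
z \;\mapsto\; \big((v_k^*z)_{k\in J_i},~2\operatorname{Re}v_i^*z\big).
\]
This map is onto, since $\{v_k\}_{k\in J_i\cup\{i\}}$ has a positive definite Gram matrix. Lemma~\ref{lem.ift} gives $m^\star\le r$.

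For sharpness, apply Proposition~\ref{prop.lower} with $m=\mu(A)+\kappa$, taking one $m_j$ equal to $\mu(A)$ and $\kappa$ others equal to one. The pattern is a clique on $\kappa$ vertices joined to $\mu(A)$ mutually nonadjacent vertices. Listing the clique first shows that its treewidth is at most $\kappa$.

\subsection*{Proof of Proposition~\ref{prop.generic}}

(i) Let $r=\max\{\mu(A),\rho(\cM)\}$, and let $\psi(V):=\cM(VV^*)$ for $V\in\bbC^{n\times r}$. The image of $\psi$ contains all admissible data. Since $r\ge\mu(A)$, the matrices $V$ with $(A,V)$ controllable form a dense semialgebraic set. Its image $\mathcal Q$ under $\psi$ is semialgebraic, and the closure $\overline{\mathcal Q}$ contains all admissible data. The set $\overline{\mathcal Q}\setminus\mathcal Q$ has smaller dimension than $\mathcal Q$~\cite[Section~2.8]{bcr}, and so has measure zero. By Sard's theorem, the critical values of $\psi$ also have measure zero. Lemma~\ref{lem.ift} applies to all other admissible data.

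(ii) Take $\cM(X)=U^*Z(X)U$, where $U$ has $\lfloor\sqrt q\rfloor$ independent columns. Every positive definite value is admissible, as in the proof of Proposition~\ref{prop.lower}, and forces $\pi(Z(X))\ge\lfloor\sqrt q\rfloor$. The bound $m^\star\ge\mu(A)$ always holds.

(iii) Write $\rho=\rho(\cM)$. The data determine the trace, so the positive semidefinite completions of a compact set of data form a compact set. Hence the data that have such a completion of rank less than $\rho$ form a closed set. By the definition of $\rho$, this set does not contain the whole image of the semidefinite cone. The admissible data are dense in that image, so the set misses some closed ball of admissible data.

By compactness, there is $c>0$ such that the $\rho$th largest eigenvalue of $X$ is at least $c\|X\|_2$ for all completions $X\succeq0$ of data in this ball. If $\|A+I\|_2<c$, then $\|Z(X)-2X\|_2<2c\|X\|_2$. Weyl's inequality gives $\pi(Z(X))\ge\rho$.

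\subsection*{Proof of Proposition~\ref{prop.msd}}

For $f,h\in\bbR^N$, let $B=[\,b_1~~b_2\,]$ with
\[
b_1 \,=\, \begin{bmatrix}0\\Tf\end{bmatrix} \,=\, -A\begin{bmatrix}f\\0\end{bmatrix},\qquad
b_2 \,=\, \begin{bmatrix}0\\h\end{bmatrix}.
\]
We first choose signs in $f_i=\pm\sqrt{a_i}$ and $h_i=\pm\sqrt{c_i}$ so that $(A,B)$ is controllable. If the row vector $[\,\alpha~~\beta\,]$ is a left eigenvector of $A$ with eigenvalue $\lambda$, then $\alpha=(\lambda+1)\beta$ and $\beta T=-\lambda(\lambda+1)\beta$. The matrix $T$ has simple positive eigenvalues, with eigenvectors
\[
\phi_k(i) \;=\; \sin\frac{ik\pi}{N+1},\qquad k=1,\ldots,N .
\]
Thus $(A,B)$ is controllable unless some $\phi_k$ is orthogonal to both $f$ and $h$.

The vector $\phi_k$ has $n_k=N+1-\gcd(k,N+1)$ nonzero entries. Hence $n_k\ge2(N+1)/3$, except that $n_k=(N+1)/2$ when $k=(N+1)/2$. Choose all signs independently and uniformly. By Erd\H{o}s' solution of the Littlewood--Offord problem~\cite{erdos}, a randomly signed sum of $t$ nonzero real numbers vanishes with probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}\le\sqrt{2/(\pi t)}$. Since $f$ and $h$ are independent, controllability fails with probability at most
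\[
\sum_{k=1}^N\frac{2}{\pi n_k} \;\le\; \frac2\pi\left(\frac{3(N-1)}{2(N+1)}+\frac{2}{N+1}\right) \;<\; \frac3\pi \;<\; 1 .
\]
Fix a choice $(f^0,h^0)$ for which $(A,B)$ is controllable.

Next, drive the two channels by independent real inputs. The first solves $\dot u_1=-\tau u_1+\sqrt{2\tau}\,w_1$. It has unit variance, and its contribution $X_1$ to the state covariance is determined by
\[
Z(X_1) \;=\; b_1y^*+y\,b_1^*,\qquad y \,=\, \mathbf E(x\,u_1) \,=\, (\tau I-A)^{-1}b_1 .
\]
The second is generated by~\eqref{eq.filter}. By Lemma~\ref{lem.filter}, it contributes $X_2=\Phi_\tau(VV^*)$ with $V=(I-\tau A)^{-1}b_2$. These formulas define $X=X_1+X_2$ as a smooth function of $(\tau,f,h)$ near $\tau=0$. At $\tau=0$ we have $b_1=-Ay$, so $X_1=yy^*$ and
\[
X \;=\; \begin{bmatrix}ff^*&0\\0&hh^*\end{bmatrix}.
\]

The Jacobian of the diagonal of this matrix with respect to $(f,h)$ is invertible at $(f^0,h^0)$. By the implicit function theorem, for small $\tau>0$ there is $(f,h)$ near $(f^0,h^0)$ for which all variances in~\eqref{eq.msd} are matched and $(A,B)$ is controllable. The model is real and both inputs enter only the velocity equation, so the diagonal of $X_{pv}$ vanishes. Finally,
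\[
X \;=\; \frac1{2\pi}\int_{-\infty}^{\infty}(\mathrm j\omega I-A)^{-1}B\,\Pi(\omega)\,B^*(\mathrm j\omega I-A)^{-*}\,\mathrm d\omega
\]
where the power spectrum $\Pi(\omega)$ of the input is positive definite for $\omega\ne0$. Controllability therefore gives $X\succ0$.

\end{document}
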